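# Heavy Tails, Forgetting and Sharp Worst-Case Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractal generalization bounds relate the worst-case generalization error along an optimization trajectory to the dimension of that trajectory. Their main example is a dynamics driven by $\alpha$-stable noise, for which they suggest that heavier tails generalize better. Existing versions contain a mutual information term or rely on some form of stability, so the true effect of $\alpha$ has remained undetermined. We determine it, up to logarithmic factors, for every $\alpha\in(0,2)$, sample size $n$ and horizon $T\ge1$. We assume only a bounded Lipschitz loss and bounded updates. For $\alpha>1$, the largest possible error along the trajectory is of order
$$n^{-1/2}+\min\{1,\ \sqrt T/n,\ T^{1-1/\alpha}/\sqrt n\}.$$
For $1/2\le\alpha\le1$ it is of order $n^{-1/2}$, and for $\alpha<1/2$ it is of order $n^{-\alpha/(2-2\alpha)}$. Heavy tails thus delay complete overfitting beyond the Gaussian time $n^2$ exactly when $\alpha<4/3$, and making them heavier is harmful once $\alpha<1/2$. The upper bounds hold with high probability, depend logarithmically on the dimension, and contain no information term, stability parameter or smoothness constant. The lower bounds use gradient dynamics, with a time-dependent objective when $\alpha>1$.

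## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mu$ on a space $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ be a loss. The risk, the empirical risk and the generalization error of a parameter $w$ are
$$\mathcal R(w)=\mathbb E_{z\sim\mu}\ell(w,z),\qquad \widehat{\mathcal R}_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S(w)=\mathcal R(w)-\widehat{\mathcal R}_S(w).$$
A guarantee that covers every stopping rule must control $G_S$ on the whole trajectory of the optimizer. We study this problem for the usual continuous-time model of heavy-tailed optimization,
$$\mathrm dW_t=b_S(t,W_t)\,\mathrm dt+\mathrm dL_t,\qquad b_S(t,w)=\frac1n\sum_{i=1}^n g(t,w,z_i),\qquad W_0=w_0. \tag{1}$$
Here $w_0$ is fixed and $L$ is a rotationally invariant $\alpha$-stable Lévy process independent of $S$. Smaller $\alpha$ means heavier tails, and $\alpha=2$ is Brownian motion.

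**Example 1.1.** The choice $g=-\nabla\ell(w,z)$ gives the noisy gradient flow of the empirical risk.

**Example 1.2.** The choice $g=-\nabla f(t,w,z)$ covers surrogate losses and objectives that change during training. Per-sample gradient clipping also has the form (1).

Şimşekli et al. (2020) bounded the worst-case error by the fractal dimension of the trajectory $\mathcal W=\{W_t:t\le T\}$. Their result and its successors (Birdal et al., 2021; Hodgkinson et al., 2022; Dupuis et al., 2024) read, informally,
$$\sup_{t\le T}|G_S(W_t)|\lesssim\sqrt{\frac{\dim(\mathcal W)\log n+\mathrm{IT}}{n}}, \tag{2}$$
where IT measures the dependence between $S$ and $\mathcal W$. A stable path has dimension $\alpha$ when $d\ge2$ (Blumenthal and Getoor, 1960), so (2) suggests that heavy tails help. But IT depends on $\alpha$ too. Terms of this kind remain in the topological bounds of Andreeva et al. (2024) and in the attractor bounds of Tuci et al. (2026).

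For Brownian noise, Girsanov's theorem controls such terms, and the expected error at time $T$ is $O(\sqrt T/n)$ (Mou et al., 2018). That route is closed for $\alpha<2$. The jumps of a path determine the noise and hence the drift, so a path can carry infinite information about $S$.

Tuci et al. (2025) removed IT by assuming *random set stability*. They obtained bounds in expectation of order $\beta_n^{1/3}$, up to complexity factors, where $\beta_n$ is their stability parameter. The difficulty then lies in verifying the assumption. For non-convex dynamics, Grönwall's lemma gives only an estimate exponential in $T$ times the smoothness constant. The same obstacle prevents the use of the sharp bounds now known under uniform stability (Nguyen-Cung and Nguyen, 2026).

Several works treat heavy-tailed dynamics directly. Raj et al. (2023a,b) prove stability for least squares and for smooth dissipative losses, and find a non-monotone dependence on $\alpha$. Dupuis and Viallard (2023) compare the trajectory with the population dynamics. Dupuis and Şimşekli (2024) obtain fixed-time bounds of order $\sqrt{T/n}$ for $\alpha>1$, with a dimension-dependent factor and regularity conditions on the densities. Privacy guarantees are known under dissipativity-type conditions (Şimşekli et al., 2024) and under fractional Poincaré inequalities (Dupuis et al., 2025). To our knowledge, the worst-case rate was not known for any $\alpha<2$.

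**Contributions.** We find the largest possible value of $\mathbb E\sup_{t\le T}|G_S(W_t)|$. Up to logarithms, it is the following function $\Phi_\alpha(n,T)$.

| Tail index | $\Phi_\alpha(n,T)$ | Time needed for an error of order one |
|---|---|---|
| $0<\alpha\le\frac12$ | $n^{-\alpha/(2-2\alpha)}$ | superpolynomial |
| $\frac12\le\alpha\le1$ | $n^{-1/2}$ | superpolynomial |
| $1<\alpha<2$ | $n^{-1/2}+\min\{1,\ \sqrt T/n,\ T^{1-1/\alpha}/\sqrt n\}$ | $n^{\max\{2,\ \alpha/(2\alpha-2)\}}$ |

The result has three parts.

- Large jumps limit how much information the parameter can *retain*, for every $\alpha$ (Proposition 3.1). With weight decay, the resulting fixed-time bound is uniform in both time and dimension.
- For $\alpha>1$, small jumps limit how fast information is *acquired*. The iterate $W_t$ is differentially private at the Gaussian rate $\sqrt t/n$, up to logarithms, in every dimension (Proposition 3.2).
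- These two limits give bounds on the whole trajectory (Theorem 4.2), and gradient dynamics attain them (Theorem 4.3).

All proofs are in the appendices.

## 2 Technical Background

We normalize $L$ by $\mathbb Ee^{i\langle\xi,L_t\rangle}=e^{-t\|\xi\|^\alpha}$. It can be written $L_t=B_{V_t}$, where $B$ is a standard Brownian motion and $V$ is an independent increasing process with $\mathbb Ee^{-\lambda V_t}=e^{-t(2\lambda)^{\alpha/2}}$. The process $V$ is the sum of its jumps, which form a Poisson process of intensity $c\,x^{-1-\alpha/2}\,\mathrm dx\,\mathrm dt$. Given $V$, the noise is Gaussian with independent increments and independent coordinates.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$, and $\chi_a$ denotes clipping to $[-a,a]$. All functions are assumed measurable.

**Assumption 2.1.** The loss takes values in $[0,1]$ and is 1-Lipschitz in $w$.

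**Assumption 2.2.** We have $\|g\|\le M$. Moreover, $g$ is Lipschitz in $w$, uniformly in $(t,z)$, with some finite constant.

The last constant serves only to make (1) pathwise well posed and appears in no bound. A $\lambda$-Lipschitz loss and a noise $\sigma\,\mathrm dL_t$ reduce to our setting by rescaling, which replaces $T$ by $(\lambda\sigma)^\alpha T$ and $M$ by $\lambda M/(\lambda\sigma)^\alpha$.

A randomized map $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ differing in one entry. We use two known results.

**Theorem 2.3** (Dwork and Roth, 2014, Theorem 3.20). *For any $\delta'\in(0,1)$, the adaptive composition of $m$ maps that are $(\varepsilon,\delta)$-private is $\big(\varepsilon\sqrt{2m\log(1/\delta')}+m\varepsilon(e^\varepsilon-1),\ m\delta+\delta'\big)$-private.*

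**Theorem 2.4** (Bassily et al., 2016, Theorem 7.2). *Let $\varepsilon\in(0,1/3)$, $\zeta\in(0,1/4)$ and $n\varepsilon^2\ge\log(4/\zeta)$. If $\mathcal A$ is $(\varepsilon,\varepsilon\zeta)$-private and $\ell\in[0,1]$, then $\mathbb P(|G_S(\mathcal A(S))|\ge18\varepsilon)\le\zeta$.*

## 3 Main Theoretical Results

We first work at a fixed time. A single iterate reveals little about $S$, even though the path may reveal everything.

### 3.1 Large jumps erase information

Over a time $u$, the drift moves the parameter by at most $Mu$. In the same time, there is typically a jump that adds Gaussian noise of size $u^{1/\alpha}$ in every direction. About $(Mu^{1-1/\alpha})^2$ nats survive that jump, and they can change a Lipschitz loss by about $Mu$. This motivates the definition
$$\Psi(T)=\sup_{0<u\le T}\ \min\{1,Mu\}\cdot\min\Big\{1,\frac{Mu^{1-1/\alpha}}{\sqrt n}\Big\},\qquad\Psi(0)=0.$$

**Proposition 3.1.** *Let $\alpha\in(0,2)$ and let Assumptions 2.1 and 2.2 hold. Add a weight decay term $-\gamma W_t\,\mathrm dt$ to (1), with $\gamma\ge0$. Fix $t\ge0$ and $\zeta\in(0,1)$, and set $\bar t=\min\{t,1/\gamma\}$ and $H=\log(en(1+M)(1+\bar t)/\zeta)$. With probability at least $1-\zeta$,*
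$$|G_S(W_t)|\le CH^4\big(n^{-1/2}+\Psi(\bar t)\big).$$

The proof observes the process only at the last jump exceeding each dyadic size. It combines this choice of times with the Gaussian channel estimate used by Pensia et al. (2018), and with chaining in the spirit of Asadi et al. (2018). It never uses that $b_S$ is an average, so the drift may depend on $S$ arbitrarily.

Maximizing over $u$ gives
$$\Psi(T)\le\begin{cases}M^{1/(1-\alpha)}\,n^{-\alpha/(2-2\alpha)},&\alpha\le1/2,\\ M^{1/\alpha}/\sqrt n,&1/2\le\alpha\le1,\\ MT^{1-1/\alpha}/\sqrt n,&\alpha\ge1.\end{cases}\tag{3}$$
The critical scales in the three cases are $u=(M/\sqrt n)^{\alpha/(1-\alpha)}$, $u=1/M$ and $u=T$.

### 3.2 Small jumps hide individual samples

For $\alpha>1$, the noise dominates the drift at small scales. Two paths with the same noise and neighboring datasets may separate very quickly, but the laws of their endpoints remain close.

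**Proposition 3.2.** *Let $\alpha\in(1,2)$ and let Assumption 2.2 hold. Fix $t\ge0$ and $\delta\in(0,1)$, and set $H=\log(e(1+M)(1+t)/\delta)$. The map $S\mapsto W_t$ defined by (1) is $(\varepsilon_0+\varepsilon_0^2,\delta)$-private, where*
$$\varepsilon_0=\frac Cn\Big(\sqrt H+(MH)^{\frac{\alpha}{2\alpha-2}}\sqrt t\Big).$$

We use the perturbation series of Bogdan and Jakubowski (2007), with a derivative formula obtained by subordination as in Zhang (2013). Their pointwise kernel estimates have dimension-dependent constants. We estimate the series in $L^q$ of the law of the noise, where the dimension does not appear.

## 4 Applications

### 4.1 Fractal bounds without information or stability terms

Let $T\ge1$ and $\zeta\in(0,1)$, and define
$$\mathcal N=e+T(dn)^{\alpha/2}+MT\sqrt n,\qquad\Lambda=\log(\mathcal N/\zeta).$$
The quantity $\mathcal N$ plays the role of the covering number of the trajectory at scale $n^{-1/2}$. For $\alpha>1$ and fixed $d,M,T$, we have $\log\mathcal N\sim\frac\alpha2\log n$, which is the dimension term of (2).

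**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold. Set $m=\lceil32\mathcal N^2/\zeta\rceil$ and $t_i=iT/m$. With probability at least $1-\zeta/2$,*
$$\sup_{t\le T}|G_S(W_t)|\le\max_{0\le i\le m}|G_S(W_{t_i})|+6/\sqrt n.$$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Each of the following holds with probability at least $1-\zeta$.*

*(a) For $\alpha\in(0,2)$,*
$$\sup_{t\le T}|G_S(W_t)|\le C\Lambda^4\big(n^{-1/2}+\Psi(T)\big).$$

*(b) For $\alpha\in(1,2)$,*
$$\sup_{t\le T}|G_S(W_t)|\le60\sqrt{\frac\Lambda n}+\frac Cn\Big(\sqrt\Lambda+(M\Lambda)^{\frac{\alpha}{2\alpha-2}}\sqrt T\Big).$$

Part (b) is the fractal bound (2) with IT replaced by an explicit remainder. For fixed $M$, the remainder is negligible until $T$ is within logarithmic factors of $n$.

### 4.2 Tightness of the bounds

Let $\mathfrak G_\alpha(n,T,d)$ be the supremum of $\mathbb E\sup_{t\le T}|G_S(W_t)|$ over all problems $(\mathcal Z,\mu,\ell,g,w_0)$ in dimension $d$ that satisfy Assumptions 2.1 and 2.2 with $M=1$.

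**Theorem 4.3.** *For all $\alpha\in(0,2)$, $n\ge1$, $T\ge1$ and $d\ge42n^2$,*
$$\frac{c\,\Phi_\alpha(n,T)}{\log^C(en)}\ \le\ \mathfrak G_\alpha(n,T,d)\ \le\ C\log^C(endT)\,\Phi_\alpha(n,T).$$
*The upper bound holds for every $d$. For $\alpha\le1$, the lower bound holds without the logarithm and within Example 1.1. For $\alpha>1$, it holds with $g=-\nabla f(t,w,z)$.*

When $T$ and $d$ are polynomial in $n$, this identifies the range in which (2) is valid without IT. Up to logarithms, the rate $n^{-1/2}$ holds for all problems if and only if either $1/2\le\alpha\le1$, or $\alpha>1$ and $T\lesssim n$.

The rate for $\alpha>1$ can be read as follows. Knowing $K$ bits about the sample permits an error $\sqrt{K/n}$. The dynamics can acquire $T/n$ bits and retain $T^{2-2/\alpha}$. At the Gaussian overfitting time $T=n^2$, retention is the tighter constraint exactly when $\alpha<4/3$.

A constant drift attains neither limit, because large jumps swamp the signal it accumulates. Our construction takes many short measurements, adds them along a binary tree, and rewrites each partial sum at the amplitude it needs to survive until its next use.

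## 5 Concluding Remarks

We have determined the worst-case generalization error of $\alpha$-stable dynamics up to logarithms. The dimension of the trajectory contributes only a logarithmic factor. The polynomial effect of the tail index comes from the dependence on the data that fractal bounds leave in their information term, and it changes character at $\alpha=1/2$, $1$ and $4/3$.

**Limitations & future work.** For $\alpha>1$ and $T\gg n$, our lower bound uses a time-dependent training objective that differs from $\ell$. We do not know whether a fixed objective attains the same rate. The powers of the logarithms are not optimized, and the constants are not uniform in $\alpha$. The noise is isotropic and independent of the data, so the results do not apply directly to minibatch SGD. Finally, we do not bound the training error, which strong noise can increase.

# Appendices

Appendix A contains two estimates on the noise. Appendix B contains the proofs of our results.

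## A Additional Technical Background

Write $P_t\varphi(x)=\mathbb E\varphi(x+L_t)$. Any subset of the coordinates of $L$ is a stable process of the same kind in lower dimension.

**Lemma A.1.** *(i) For $\alpha\in(0,2)$ and $t,r>0$,*
$$\mathbb P\Big(\sup_{s\le t}\|L_s\|\ge r\Big)\le4t(\sqrt d/r)^\alpha.$$
*(ii) For $\alpha\in(1,2)$, $q\ge2$, $p=q/(q-1)$ and bounded $\varphi$,*
$$\|\nabla P_t\varphi(x)\|\le(q/t)^{1/\alpha}\,\big(P_t|\varphi|^p(x)\big)^{1/p}.$$

*Proof.* (i) Given $V$, Doob's inequality bounds the probability by $\min\{1,dV_t/r^2\}\le2(1-e^{-dV_t/r^2})$. The expectation of the right side is at most $2t(2d/r^2)^{\alpha/2}$.

(ii) Integrating the Laplace transform gives
$$\mathbb EV_1^{-s}=2^{-s}\,\Gamma(1+2s/\alpha)/\Gamma(1+s),\qquad s>0. \tag{4}$$
Let $\xi$ be a standard Gaussian vector and $v$ a unit vector. Differentiating the Gaussian density gives
$$\langle\nabla P_t\varphi(x),v\rangle=\mathbb E\big[\varphi(x+\sqrt{V_t}\,\xi)\,\langle\xi,v\rangle/\sqrt{V_t}\big].$$
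By (4) and scaling,
$$\mathbb E\Big|\frac{\langle\xi,v\rangle}{\sqrt{V_t}}\Big|^q=t^{-q/\alpha}\,\Gamma(1+q/\alpha)\,\frac{\Gamma((q+1)/2)}{\sqrt\pi\,\Gamma(1+q/2)}\le(q/t)^{q/\alpha}.$$
Hölder's inequality concludes. ∎

## B Omitted Proofs

### B.1 Proof of Proposition 3.1

For $s\le s'\le t$, variation of constants gives
$$W_{s'}=e^{-\gamma(s'-s)}W_s+N_{s,s'}+D_{s,s'},\qquad\|D_{s,s'}\|\le M\min\{s'-s,\bar t\}, \tag{5}$$
where $N_{s,s'}=\int_{(s,s']}e^{-\gamma(s'-u)}\mathrm dL_u$ and $D_{s,s'}$ is the corresponding integral of $b_S$. Given $V$, the vector $N_{s,s'}$ is an isotropic centered Gaussian with coordinate variance at most $V_{s'}-V_s$. It is conditionally independent of $S$ and of the path up to time $s$.

**Step 1: observation times.** Let $r_k=2^{-k}(1+M)(1+\bar t)$. Let $J\ge0$ be the least integer with $r_J\le1/n$ and $Mr_J^\alpha\le1/n$, so that $J\le CH$. For $0\le k\le J$, let $s_k$ be the last time in $(0,t]$ at which $V$ jumps by at least $r_k^2$, with $s_k=0$ if there is none. Put $s_{-1}=0$. These times are nondecreasing in $k$.

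We claim that, with probability at least $1-\zeta/3$,
$$t-s_k\le CHr_k^\alpha\quad\text{and}\quad V_t-V_{s_k}\le CHr_k^2\qquad\text{for all }0\le k\le J. \tag{6}$$
Jumps of size at least $r^2$ occur at rate $cr^{-\alpha}$, which gives the first inequality by a union bound. On that event, $V_t-V_{s_k}$ is at most the sum $\Sigma$ of the jumps smaller than $r_k^2$ in a fixed interval of length at most $CHr_k^\alpha$. The exponential formula for Poisson processes gives
$$\log\mathbb Ee^{\Sigma/r_k^2}\le CHr_k^\alpha\int_0^{r_k^2}(e^{x/r_k^2}-1)\,x^{-1-\alpha/2}\,\mathrm dx\le C'H.$$
Markov's inequality and a union bound give the second inequality. From now on we condition on a realization of $V$ satisfying (6).

**Step 2: change of measure.** Put $X_k=W_{s_k}$ and
$$I_k=\big(M\min\{t-s_{k-1},\bar t\}/r_k\big)^2.$$
Given $S$, the sequence $(X_k)$ is a Markov chain. Let $Q$ be its law when $b_S$ is replaced by zero. This law does not depend on $S$.

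Suppose $s_k>s_{k-1}$. Fix $X_{k-1}$ and the noise increments on the open interval $(s_{k-1},s_k)$. These determine $D_{s_{k-1},s_k}$, and only the jump of $L$ at $s_k$ remains random. Under both dynamics, $X_k$ is then Gaussian with the same covariance $v\,\mathrm{Id}$, where $v\ge r_k^2$. The means differ by $D_{s_{k-1},s_k}$.

The likelihood ratio therefore has second moment $\exp(\|D_{s_{k-1},s_k}\|^2/v)\le e^{I_k}$ under the driftless law. By Jensen's inequality, this bound persists when the fixed increments are integrated out. It is trivial when $s_k=s_{k-1}$.

Integrating the steps in reverse order and applying Cauchy–Schwarz, we obtain, for every event $E$ determined by $(S,X_0,\dots,X_k)$,
$$\mathbb P(E)\le e^{(I_0+\dots+I_k)/2}\,\big((\mu^{\otimes n}\otimes Q)(E)\big)^{1/2}. \tag{7}$$

**Step 3: chaining.** Let $H'$ be a sufficiently large constant multiple of $H$. Define
$$F_k(z)=\mathbb E\,\ell\big(e^{-\gamma(t-s_k)}x+N_{s_k,t},\,z\big)\Big|_{x=X_k},$$
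$$\rho_k=\min\Big\{1,\ M\min\{t-s_k,\bar t\}+\sqrt{2H'(V_t-V_{s_k})}\Big\},$$
with $F_{-1}=0$ and $\rho_{-1}=1$. The sequence $\rho_k$ is nonincreasing.

Call $z$ *bad* if $|\ell(W_t,z)-F_k(z)|>\rho_k$ for some $k$. For fixed $S$ and $z$, this has probability at most $2(J+1)e^{-H'}$, by (5) and Gaussian concentration for Lipschitz functions. Let $\hat\mu$ be the empirical measure of $S$. By Markov's inequality, the bad set has $(\mu+\hat\mu)$-measure at most $1/n$ with probability at least $1-\zeta/3$.

Set $h_k=\chi_{2\rho_{k-1}}(F_k-F_{k-1})$. Outside the bad set no clipping occurs, so $\sum_kh_k=F_J$ there. Since $\rho_J\le CH/n$ by (6), and $|h_k|\le1$,
$$|G_S(W_t)|\le\sum_{k=0}^J|(\mu-\hat\mu)h_k|+CH/n. \tag{8}$$

The function $h_k$ is determined by $(X_{k-1},X_k)$. Apply Hoeffding's inequality under $\mu^{\otimes n}\otimes Q$, and then (7). Outside an event of probability $\sqrt2e^{-H'}$,
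$$|(\mu-\hat\mu)h_k|\le4\rho_{k-1}\min\Big\{1,\sqrt{(2H'+I_0+\dots+I_k)/n}\Big\}.$$
These exceptional events have total probability at most $\zeta/3$. By subadditivity of the square root and monotonicity of $\rho_k$, the sum in (8) is then at most
$$CH^{3/2}n^{-1/2}+CH^2\max_{0\le j\le J}\rho_{j-1}\min\{1,\sqrt{I_j/n}\}.$$

**Step 4: evaluating the maximum.** Since $I_0\le1$, the term $j=0$ is at most $n^{-1/2}$. For $j\ge1$, let $u=\min\{r_j^\alpha,\bar t\}$. By (6),
$$\sqrt{I_j}\le CH\,Mu/r_j,\qquad\rho_{j-1}\le CH\min\{1,Mu+r_j\}.$$
If $Mu\le r_j$, the term is at most $CH/\sqrt n$. Otherwise it is at most $CH^2\Psi(\bar t)$, because $r_j\ge u^{1/\alpha}$. ∎

### B.2 Proof of Proposition 3.2

Fix $q\ge2$ and $p=q/(q-1)$. Consider a time window, written $[0,h]$, short enough that
$$\vartheta:=M\int_0^h(q/s)^{1/\alpha}\,\mathrm ds\le1/10.$$
The integral is finite because $\alpha>1$. Start the process at an arbitrary point $x$, and write $b_s=b_S(s,\cdot)$.

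**Step 1: expansion in the drift.** For $s'\le h$ and $\varphi\in C_b^\infty$, Itô's formula applied to $P_{s'-s}\varphi(W_s)$ gives
$$\mathbb E\varphi(W_{s'})=P_{s'}\varphi(x)+\int_0^{s'}\mathbb E\big[(b_s\cdot\nabla P_{s'-s}\varphi)(W_s)\big]\,\mathrm ds.$$
By the derivative formula in Lemma A.1(ii), both sides integrate $\varphi$ against finite signed measures. The identity therefore holds for all bounded $\varphi$. Iterating it yields
$$\mathbb E\varphi(W_h)=P_h\varphi(x)+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<h}P_{s_1}\big[b_{s_1}\!\cdot\nabla P_{s_2-s_1}[\cdots b_{s_k}\!\cdot\nabla P_{h-s_k}\varphi]\big](x)\,\mathrm ds,$$
since the remainder containing $k$ drifts is at most $\vartheta^k\|\varphi\|_\infty$.

Lemma A.1(ii) gives the pointwise inequality
$$|b\cdot\nabla P_s\varphi|^p\le\big(M(q/s)^{1/\alpha}\big)^p\,P_s|\varphi|^p.$$
Apply it $k$ times, and use Jensen's inequality and the semigroup property. The $k$-th term of the series is then at most $\vartheta^k\|\varphi\|_{L^p(\nu)}$ in absolute value, where $\nu$ is the law of $x+L_h$.

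For neighboring datasets, the drifts differ by at most $2M/n$. Replacing the $k$ drifts one at a time, the two $k$-th terms differ by at most $(2k/n)\vartheta^k\|\varphi\|_{L^p(\nu)}$. By duality, the two laws of $W_h$ have densities $u,u'$ with respect to $\nu$, and
$$\|u-1\|_{L^q(\nu)},\ \|u'-1\|_{L^q(\nu)}\le\frac19,\qquad\|u-u'\|_{L^q(\nu)}\le\frac{2\vartheta}{n(1-\vartheta)^2}\le\frac1{4n}.$$

**Step 2: privacy of one window.** By Markov's inequality, the set $E=\{u'<1/2\}\cup\{|u-u'|>1/n\}$ satisfies $\nu(E)\le2\cdot4^{-q}$. Cauchy–Schwarz gives $\int_Eu\,\mathrm d\nu\le2^{1-q}$. Outside $E$ we have $u\le(1+2/n)u'$. The transition over one window is thus $(2/n,2^{1-q})$-private, from every starting point.

**Step 3: composition.** The interval $[0,t]$ splits into
$$m\le1+Cq^{1/(\alpha-1)}M^{\alpha/(\alpha-1)}t$$
such windows. Take $q$ to be a large enough constant multiple of $H$ that $m2^{1-q}\le\delta/2$. By the Markov property and Theorem 2.3 with $\delta'=\delta/2$, the map $S\mapsto W_t$ is $(C\sqrt{mH}/n+Cm/n^2,\ \delta)$-private. This is the claim. ∎

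### B.3 Proofs of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Let $r=n^{-1/2}$. Let $\tau$ be the first time after $t_i$ at which $L$ leaves the closed ball of radius $r$ around $L_{t_i}$. Call the cell $[t_i,t_{i+1}]$ bad if $\tau\le t_{i+1}$ and $\sup_{s\le T/m}\|L_{\tau+s}-L_\tau\|\ge r$. By Lemma A.1(i) and the strong Markov property, this has probability at most $(4\mathcal N/m)^2$. Some cell is therefore bad with probability at most $\zeta/2$.

In a cell that is not bad, $L_t$ is within $r$ of $L_{t_i}$ for $t<\tau$, and within $2r$ of $L_{t_{i+1}}$ for $t\ge\tau$. The drift contributes at most $MT/m\le r$. Every $W_t$ is thus within $3r$ of a grid value, and $G_S$ is 2-Lipschitz. ∎

*Proof of Theorem 4.2.* Put $\zeta'=\zeta/(2m+2)$. By Lemma 4.1, it suffices to bound $|G_S(W_{t_i})|$ for each $i$ with failure probability $\zeta'$.

For (a), apply Proposition 3.1 with $\gamma=0$. Its parameter $H$ is at most $C\Lambda$, since $T\ge1$.

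For (b), apply Proposition 3.2 with $\delta=\zeta'/\sqrt n$. Again $H\le C\Lambda$. Let $\varepsilon=\max\{2\varepsilon_0,\sqrt{\log(4/\zeta')/n}\}$. If $\varepsilon\ge1/3$, then $|G_S|\le18\varepsilon$ trivially. Otherwise $W_{t_i}$ is $(\varepsilon,\varepsilon\zeta')$-private, and Theorem 2.4 gives the same bound with probability at least $1-\zeta'$. Finally, $\log(4/\zeta')\le8\Lambda$ and $18\sqrt8+6\le60$. ∎

### B.4 Proof of Theorem 4.3: upper bound and the case $\alpha\le1$

The upper bound follows from (3) and Theorem 4.2 with $\zeta=1/(2n)$.

For the lower bounds we take $w_0=0$, and any extra coordinates are left unused. The loss $\ell(w,z)=z$, with $z$ a fair bit, gives $\mathfrak G_\alpha\ge c/\sqrt n$ for every $\alpha$. This settles $1/2\le\alpha\le1$.

Now let $\alpha<1/2$. At very small scales the drift dominates the noise, so the dynamics can read the whole sample and then move in a direction that encodes it. We use a maximum over nearly orthogonal directions, as in Feldman (2016).

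**The loss.** Let $\mu$ be uniform on $\{1,\dots,2n\}$. There are at most $8^n$ possible empirical distributions $p\in\mathbb R^{2n}$. Choose unit vectors $c_p\in\mathbb R^{40n}$ with $\langle c_p,c_q\rangle\le1/2$ for $p\ne q$. Normalized random sign vectors have this property with positive probability, since $64^ne^{-5n}<1$.

In $\mathbb R^{42n}$, define
$$u_p=\frac{(p/\|p\|,\ c_p)}{\sqrt2},\qquad m_p(w)=\min\Big\{\langle w,u_p\rangle,\ \min_{q\ne p}\langle w,u_p-u_q\rangle\Big\}.$$
The margin $m_p$ is positively homogeneous, superadditive and 2-Lipschitz, and $m_p(u_p)\ge1/4$. Distinct probability vectors are not parallel, so $m_0:=\min_pm_p((p,0))/200$ lies in $(0,1/200]$.

Summing Lemma A.1(i) over dyadic time intervals gives
$$\mathbb P(\exists s\le t:\|L_s\|>\beta s)\le Ct^{1-\alpha}(\sqrt n/\beta)^\alpha.$$
Hence there are $t=cn^{-\alpha/(2-2\alpha)}\le1/4$ and $s_0\in(0,t]$ such that, with probability at least $1/2$,
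$$\|L_s\|\le s/200\ \text{ for all } s\le t,\qquad\|L_s\|\le m_0s/4\ \text{ for all } s\le s_0. \tag{9}$$

Set $\varepsilon=m_0s_0/50$ and $\varepsilon'=m_0\varepsilon/5$. Let $F(\cdot,z)$ be the mollification at radius $\varepsilon'$ of
$$w\mapsto\frac{w_z}{100}+\max\Big\{\varepsilon,\ \max_{q:\,q_z>0}\langle w,u_q\rangle\Big\}. \tag{10}$$
Let $\phi:\mathbb R\to[0,1]$ be smooth and 1-Lipschitz, with bounded second derivative, and equal to the identity on $[1/4,3/4]$. Take $\ell=\phi((1-F)/2)$ and $g=-\nabla\ell$. Both assumptions hold. On the event (9) we have $\|W_s\|\le0.51s$ for $s\le t$, so $\phi$ acts as the identity along the path.

**The path.** Let $p$ be the empirical distribution of $S$. For each training point, $u_p$ is one of the directions in (10). If $\|w\|<\varepsilon-\varepsilon'$ or $m_p(w)>2\varepsilon'$, no other direction is active within distance $\varepsilon'$ of $w$. The drift then equals
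$$(p,0)/200+\beta u_p/2\qquad\text{for some }\beta\in[0,1]. \tag{11}$$
Moreover $\beta=1$ if $m_p(w)>2\varepsilon$. If (11) has held up to time $s$, then
$$m_p(W_s)\ge m_0s+\frac18\int_0^s\beta_u\,\mathrm du-2\|L_s\|.$$
On the event (9), this gives the following.

- For $s\le\varepsilon$, we have $\|W_s\|<\varepsilon-\varepsilon'$.
- For $\varepsilon\le s\le s_0$, we have $m_p(W_s)\ge m_0s/2>2\varepsilon'$. The margin exceeds $2\varepsilon$ once $s\ge s_0/10$.
- For $s_0\le s\le t$, if $\beta=1$ on $[s_0/10,s)$, then $m_p(W_s)\ge0.9s/8-s/100\ge s/10>2\varepsilon$.

The required inequalities are strict and $W$ is right-continuous, so there is no first time at which this description fails. In particular, $m_p(W_t)\ge t/10$.

**The error.** At $W_t$, the maximum in (10) equals $\langle W_t,u_p\rangle$ for every $z$ in the sample. It is smaller by at least $t/10-\varepsilon$ for every other $z$, and those points have probability at least $1/2$. Accounting for the linear term and the mollification,
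$$G_S(W_t)\ge\tfrac12\big(\tfrac12(t/10-\varepsilon)-0.011\,t-3\varepsilon'\big)\ge t/60.$$
Thus $\mathfrak G_\alpha\ge t/120$. ∎

### B.5 Proof of Theorem 4.3: lower bound for $\alpha>1$

We store a number in a coordinate $y$ as $\sin(y/A)$, and call $A$ its *scale*. Periodicity makes it possible to initialize a coordinate quickly, however far the noise has carried it. To *run* a potential means to use minus its gradient as the drift. We write $\|\cdot\|_2$ for the root mean square of a random variable.

Let $\psi(s)=s/(1+s^2/4)$. This function is 1-Lipschitz and satisfies $|\psi(s)-s|\le|s|^3/4$.

**Lemma B.1 (gate).** *Let $0<\varepsilon<1/10$, $0<a\le A$, $\lambda=A/a$ and $\Delta>0$. Let $x$ consist of one or two coordinates, and put $\Sigma(x)=\sum_i\omega_i\sin(x_i/a)$ with $\|\omega\|\le1$. Let $y$ be another coordinate, which has had no drift before a given deterministic starting time.*

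*There are three smooth even potentials of $(x,y)$, with bounded Hessians and gradients of norm at most $CA\log(\lambda/\varepsilon)/\Delta$, such that running them in turn for a total time $\Delta$ gives*
$$\big\|\sin(y_{\rm end}/A)-\psi(\Sigma(x_{\rm start}))\big\|_2\le\mathcal E:=C\varepsilon+C\big(\Delta\,(\lambda^4\varepsilon^{-6}/A)^\alpha\big)^{1/2}.$$
*There is also a single such potential of $y$, called a reset, which gives $\|\operatorname{dist}(y_{\rm end}/A,2\pi\mathbb Z)\|_2\le\mathcal E$ in time $\Delta$.*

*Proof.* Put $\varphi=y/A$, taken modulo $2\pi$. Initially $y$ is symmetric and unimodal, so $\varphi$ is within $\varepsilon^2$ of $\pi$ with probability at most $\varepsilon^2$. Otherwise $|\tan(\varphi/2)|\le2/\varepsilon^2$. We first follow the dynamics without noise.

1. Run $-A\cos(y/A)$ for time $A\log(4\lambda^2/\varepsilon^4)$. This multiplies $\tan(\varphi/2)$ by $\varepsilon^4/(4\lambda^2)$ and leaves $|\varphi|\le\varepsilon^2/\lambda^2$. This step alone is the reset.

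2. Run $-a\sin(y/A)\Sigma(x)$ for time $\varepsilon a$. Then $\dot\varphi=\cos\varphi\cdot\Sigma(x)/(\lambda^2a)$, so $|\varphi|\le2\varepsilon/\lambda^2$ throughout. Since $|\dot x_i|\le|\sin\varphi|\le2\varepsilon$, the value of $\Sigma(x)$ changes by $O(\varepsilon^2)$. At the end, $\varphi=\varepsilon\lambda^{-2}(\Sigma(x_{\rm start})+O(\varepsilon))$.

3. Run $A\cos(y/A)$ for time $A\log(\lambda^2/\varepsilon)$. This multiplies $\tan(\varphi/2)$ by $\lambda^2/\varepsilon$. Hence $\tan(\varphi/2)=\Sigma(x_{\rm start})/2+O(\varepsilon)$, and so $\sin\varphi=\psi(\Sigma(x_{\rm start}))+O(\varepsilon)$.

These gradients are bounded by a constant, and the total time is at most $CA\log(\lambda/\varepsilon)$. Multiply the potentials by a common factor and divide the durations by it, so that the total time is $\Delta$. This gives the stated gradient bound and preserves the time integral of the Lipschitz constant of the drift.

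The exponential of that integral is at most $C\lambda^4\varepsilon^{-5}$. By Grönwall's lemma, the noise changes $y_{\rm end}$ by at most $C\varepsilon A$, provided its increments in these coordinates stay below $\varepsilon^6A/\lambda^4$. By Lemma A.1(i), this fails with probability at most $C\Delta(\lambda^4\varepsilon^{-6}/A)^\alpha$. On the exceptional events, the error is bounded by a constant. ∎

**Step 1: parameters.** Let $\eta=c_0/\log(en)$ and $\varepsilon=\eta^3$, with $c_0$ small. In Steps 1–4, the constants $C$ do not depend on $c_0$. For a large constant $C_1$, let $K\ge1$ be the largest power of two with
$$K\le\min\{n,\ \varepsilon^{C_1}T/n,\ \varepsilon^{C_1}T^{2-2/\alpha}\}.$$
If there is none, the bound $c/\sqrt n$ of Section B.4 already proves the theorem. Otherwise, it suffices to construct a problem with expected error at least $c\sqrt{K/(n\log(en))}$.

Set
$$j_0=\lceil\log_2n\rceil,\quad J=j_0+\log_2K,\quad h=\frac{T}{(J+3)2^J},\quad a=h^{1/\alpha},$$
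$$K_j=\max\{1,2^{j-j_0}\},\qquad A_j=\varepsilon^{-8}(2^jh)^{1/\alpha}.$$
For small $c_0$ we have $J+3\le1/\eta$. It follows that $h\ge\varepsilon^{1-C_1}$ and $K\le\varepsilon^{C_1-1}(2^Jh)^{2-2/\alpha}$. If $C_1$ is large enough in terms of $\alpha$, then
$$h^{1-1/\alpha}\ge\varepsilon^{-80},\qquad\sqrt{K_j}\le\varepsilon^{10}(2^jh)^{1-1/\alpha}\quad(0\le j\le J). \tag{12}$$
The second inequality needs checking only at $j=0$ and $j=J$, because $\log K_j$ is convex in $j$.

**Step 2: the objective.** Let $\mu$ be uniform on $\{-1,1\}^K$, and let $\bar z_k$ be the sample mean of coordinate $k$. Take a complete binary tree with leaves at level $0$ and root at level $J$. Number its $K$ nodes at level $j_0$ by $k=1,\dots,K$.

Each node at level $j$ owns $K_j$ coordinates of $w$, its *registers*, which have scale $A_j$. Each leaf also owns a *sensor* coordinate of scale $a$. This uses at most $3\cdot2^J+K\log_2K\le7n^2$ coordinates.

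A leaf below node $k$ is processed as follows.

1. Reset its sensor $x$, in time $\varepsilon^{-9}a$.
2. Use the objective $-(a/h)z_kx$ for time $h$, where $z_k$ is coordinate $k$ of the data point. This adds $\bar z_k+\xi$ to $x/a$, where $\xi$ is the noise increment divided by $a$.
3. Run a gate from the sensor to the leaf's register, with weight $\eta$, in time $\varepsilon^{-9}a$.

The variables $\xi$ of different leaves come from disjoint time intervals. They are therefore i.i.d., with $\mathbb Ee^{i\xi}=e^{-1}$.

To process a node at level $j\ge1$, process its left child, then its right child, and then run $K_j$ gates in parallel for time $2^jh$. For $j\le j_0$, the single gate reads the two child registers with weights $1/\sqrt2$. For $j>j_0$, each gate copies a different child register, with weight $1$.

By induction, a node at level $j$ takes time at most $(j+3)2^jh$. The root thus finishes at some time $t\le T$, after which the objective is zero.

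This schedule defines $f(t,w,z)$. By (12) and Lemma B.1, its gradient has norm at most
$$\max\Big\{a/h,\ C\varepsilon\log(1/\varepsilon),\ \max_jC\sqrt{K_j}\,A_j\log(2/\varepsilon)/(2^jh)\Big\}\le1.$$

Every operation has $\mathcal E\le C\varepsilon$. Indeed, the quantity $\Delta(\lambda^4\varepsilon^{-6}/A)^\alpha$ is at most $\varepsilon^{-69}a^{1-\alpha}\le\varepsilon^2$ at the leaves, and at most $C\varepsilon^{2\alpha}$ above them.

A register at level $j$ waits for a time at most $(j+3)2^jh$ before it is read. By Lemma A.1(i), it moves by more than $\varepsilon A_j$ during that wait with probability at most $4(j+3)\varepsilon^{7\alpha}\le4\varepsilon^2$. Waiting thus adds at most $C\varepsilon$ to its root mean square error.

**Step 3: errors do not accumulate coherently.** Let $\mathbb P_0$ be the law of the system with each $\bar z_k$ replaced by zero. For a register $v$ at level $j$, let $X_v=\sin(w_v/A_j)$, evaluated when the gate reading it starts, or at time $t$ for the root. Let $Y_v$ be the sum of $\sin(\bar z_k+\xi)$ over the leaves that feed $v$, divided by the square root of their number. We claim that, under $\mathbb P_0$,
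$$\|X_v-\eta Y_v\|_2\le C(j+1)\varepsilon. \tag{13}$$

At the leaves this follows from Lemma B.1 and $\eta^3=\varepsilon$. Consider next a register $v$ with two inputs $v_1,v_2$, and write $e_i=X_{v_i}-\eta Y_{v_i}$.

Until the gate into $v$ starts, $v_1$ and the coordinates feeding it form a closed system with odd drift, started at zero. Reversing the sign of their noise preserves the law of $L$. It reverses $e_1$ and leaves $e_2$ unchanged. Hence $\mathbb E_0e_1e_2=0$, even though all coordinates jump at the same times.

Under $\mathbb P_0$, the variable $Y_v$ is a normalized sum of independent symmetric variables in $[-1,1]$, so $\mathbb E_0Y_v^6\le C$. Since $\psi$ is 1-Lipschitz,
$$\|X_v-\eta Y_v\|_2\le C\varepsilon+\Big\|\frac{e_1+e_2}{\sqrt2}\Big\|_2+\|\psi(\eta Y_v)-\eta Y_v\|_2\le\max_i\|e_i\|_2+C\varepsilon.$$
The same estimate holds for a gate with one input. This proves (13). For the root registers, indexed by $k$, it gives $\|X_k/\eta-Y_k\|_2\le C\eta$ under $\mathbb P_0$.

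**Step 4: the root correlates with the sample.** Under the true law, $\mathbb E[Y_k\mid S]=e^{-1}2^{j_0/2}\sin\bar z_k$. Since $n\le2^{j_0}<2n$,
$$\mathbb E[\sqrt n\,\bar z_kY_k]\ge e^{-1}\sin1>0.3,\qquad\mathbb EY_k^4\le C.$$
Choose a constant $\kappa\ge1$ with $\|Y_k-\chi_\kappa(Y_k)\|_2\le0.1$. Put $\widetilde X_k=\chi_\kappa(X_k/\eta)$ and $Z=|\widetilde X_k-\chi_\kappa(Y_k)|$.

Given $V$, the increments $\xi$ of the $2^{j_0}$ leaves feeding register $k$ are independent centered Gaussians. Their variances $v_l$ each have the law of $V_1$. The pair $(X_k,Y_k)$ is a fixed function of the variables $\bar z_k+\xi$ and of noise increments conditionally independent of them.

Given $(V,S)$, the law of this pair therefore has a density with respect to its law under $\mathbb P_0$ with second moment at most $e^R$, where $R=\bar z_k^2\sum_l1/v_l$. By (4), $\mathbb ER\le C$. Using $Z\le2\kappa$ and Cauchy–Schwarz, we obtain, for every $r>0$,
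$$\mathbb EZ^2\le4\kappa^2\,\mathbb P(R>r)+2\kappa e^{r/2}(\mathbb E_0Z^2)^{1/2}\le C/r+Ce^{r/2}\eta.$$
Choose $r$ large and then $c_0$ small, so that $\|Z\|_2\le0.1$. Since $\|\sqrt n\,\bar z_k\|_2=1$, we conclude that
$$\mathbb E[\bar z_k\widetilde X_k]\ge0.1/\sqrt n. \tag{14}$$

**Step 5: the loss.** We aggregate these $K$ weak correlations, as in the standard example of adaptive overfitting (Dwork et al., 2015). Writing $w_k$ for the root registers, set
$$\Theta(w,z)=\frac1{\sqrt K}\sum_{k=1}^Kz_k\,\chi_\kappa\big(\eta^{-1}\sin(w_k/A_J)\big),\qquad\ell=\frac12-\frac{\chi_\tau(\Theta)}{2\tau},$$
where $\tau=C_2\sqrt{\log(en)}$ with $C_2$ large. This loss lies in $[0,1]$ and is 1-Lipschitz, since $\eta A_J\ge1$. By symmetry, its risk is $1/2$ at every $w$.

Evaluate $\Theta$ at $W_t$ and at one fixed training point. Given $V$, its $K$ summands are independent, because they involve different data coordinates and disjoint sets of noise coordinates. Before normalization they are bounded by $\kappa$. By exchangeability of the training points, their conditional means are $\mathbb E[\bar z_k\widetilde X_k\mid V]$, which are at most $\kappa/\sqrt n$ in absolute value.

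Since $K\le n$, we get $|\mathbb E[\Theta\mid V]|\le\kappa$. Hoeffding's inequality then gives $\mathbb E|\Theta-\chi_\tau(\Theta)|\le0.05/\sqrt n$ for $C_2$ large. By (14), $\mathbb E\Theta\ge0.1\sqrt{K/n}$. Therefore
$$\mathbb E\,G_S(W_t)=\frac{\mathbb E\chi_\tau(\Theta)}{2\tau}\ge\frac1{40\tau}\sqrt{\frac Kn}\ge\frac{c}{\log^C(en)}\min\Big\{1,\frac{\sqrt T}n,\frac{T^{1-1/\alpha}}{\sqrt n}\Big\}.$$
Together with the bound $c/\sqrt n$ from Section B.4, this proves Theorem 4.3. ∎
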